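# Bose–Einstein Condensation in Rotationally Symmetric RBMs: A Sharp Spectral Criterion from Reciprocal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A common picture of learning in Restricted Boltzmann Machines (RBMs) treats the projection of the state onto a leading singular vector of the weights as a Landau order parameter. We determine which spectra can support such order while the weights remain rotationally symmetric. We consider bounded units, layers of proportional size, Haar singular vectors and biases independent of the weights. The rank is proportional to the layer size $N$, and the singular values have a limiting law $\varrho$, with no outliers and no atom at its upper edge $\lambda_+$. The criterion is the convergence of $\int(\lambda_+-\lambda)^{-2}\varrho(d\lambda)$. If the integral diverges, no set of $o(N)$ modes is macroscopically occupied, at any fixed positive temperature and for any biases. If it converges, the binary RBM without biases condenses at each sufficiently low positive temperature, once the rank is a small enough fraction of $N$. In the language of the Bose gas, the lower critical dimension is four, whereas it is two for spherical units. The Marčenko–Pastur edge has dimension three, so an RBM with Gaussian weights does not condense. The same argument shows that Gibbs samples and ground states of the Sherrington–Kirkpatrick model are asymptotically orthogonal to the top eigenvector of the couplings, confirming a 1981 prediction of Sompolinsky.

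## 1 Introduction

Much of what is understood about learning in RBMs is phrased in terms of the singular modes of the weight matrix. During training, modes leave the initial spectrum and acquire macroscopic magnetizations through a sequence of phase transitions [2, 3]. Toledo-Marin, Maiti, Fox and Melko [1] call the singular basis *reciprocal space*. In this basis the energy is a sum of independent terms, and the binary nature of the units appears as a constraint potential that couples them. They map the model to a system of bosons and find that, in the Gaussian approximation, modes with singular value above $4/\beta$ are unstable. They also propose the leading mode as a Landau order parameter, and associate its ordering with the loss of rotational symmetry of the weights.

This raises a question: *can a mode order while the weights are still rotationally symmetric, and if so, for which spectra?*

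For spherical models the answer is classical. Suppose the density of singular values behaves like $(\lambda_+-\lambda)^{d/2-1}$ at its upper edge, as does the density of states of a Bose gas in $d$ dimensions. At zero field and low temperature, the edge is then macroscopically occupied exactly when $d>2$ [4, 5]. This includes Gaussian weights, for which $d=3$. Spherical models are used as solvable descriptions of learning, and they have a phase in which samples condense along a random eigenvector unrelated to the data [6].

Binary units are expected to behave differently. For the Sherrington–Kirkpatrick (SK) model, Sompolinsky [7] argued that no eigenvector is macroscopically occupied. Dasgupta and Sompolinsky [8] predicted that the squared magnetization along the top eigenvector is of order $N^{5/6}$, and Mézard and Parisi [9] computed the occupation of the modes. These arguments are not rigorous. Rigorous work has produced free energy formulas for rotationally invariant Ising models, first at high temperature [10] and recently at all temperatures [11], and for Gaussian bipartite models with centered spins [12]. We are not aware of a criterion for condensation in this literature, and we use none of these formulas.

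We prove that for bounded units the deciding quantity is the integral of $(\lambda_+-\lambda)^{-2}$. Our setting is that of proportional layers and extensive rank, with no outliers and no atom at the edge. Divergence rules out condensation at every positive temperature, for all biases independent of the weights. Convergence produces condensation in the unbiased binary RBM at low temperature and small rank density. Thus the critical dimension is four.

The number four has a heuristic explanation of the type given by Imry and Ma [13]. Seen from reciprocal space, the cube is a random anisotropy. A condensate that spreads over $\epsilon N$ modes gains free energy of order $\sqrt\epsilon$ per unit by adapting to this anisotropy. It pays $\epsilon^{2/d}$ for using smaller singular values, so spreading wins when $d<4$.

The proofs borrow several ideas. The negative half combines a Ward identity, in the tradition of Hohenberg [14], with a bound on free energy fluctuations, as Aizenman and Wehr [15] did on lattices. The positive half combines an infrared bound with a sum rule, following the strategy of Fröhlich, Simon and Spencer [16], and uses an increment estimate of Schechtman [17]. The same integral governs eigenvector localization for deformed Wigner matrices [18].

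Section 2 defines the model, and Section 3 states the criterion. Section 4 collects properties of the free energy in reciprocal space. Section 5 proves two finite-size inequalities and deduces the criterion from them. We close with a discussion and conclusions.

## 2 A brief introduction to rotationally symmetric RBMs

The state $(v,h)$ ranges over a finite nonempty set $\Omega\subset[-1,1]^N\times[-1,1]^M$ and has energy

$$E(v,h)=-v^tWh-B(v,h).$$

Both $\Omega$ and the function $B$ are deterministic and otherwise arbitrary. The usual RBM has $\Omega=\{0,1\}^{N+M}$ and a linear $B$ given by the biases. We write $\langle\cdot\rangle$ for the average under the Boltzmann distribution, which is proportional to $e^{-\beta E}$.

The two layers play the same role, so we assume $\gamma N\le M\le N$ for a fixed $\gamma>0$. Throughout, $c$ and $C$ are positive constants depending only on $\gamma$, and $N$ exceeds such a constant.

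The RBM is *rotationally symmetric* if $W=U\Sigma V^t$, where $U\in O(N)$ and $V\in O(M)$ are independent and Haar distributed. The singular values $\lambda_1\ge\dots\ge\lambda_M\ge0$ are deterministic. The columns of $U$ and $V$ are $U_j$ and $V_j$, and $\mathbb E$ averages over them and over any auxiliary randomness.

Let $\varrho$ be a compactly supported probability measure on $[0,\infty)$ with upper edge $\lambda_+>0$ and $\varrho(\{\lambda_+\})=0$. A sequence of rotationally symmetric RBMs has *profile* $\varrho$ and *rank density* $\alpha>0$ if there are integers $r=r_N\le M$ such that $\lambda_j=0$ for $j>r$ and

$$\frac rN\to\alpha,\qquad \frac1r\sum_{j\le r}\delta_{\lambda_j}\to\varrho\ \text{ weakly},\qquad \lambda_1\to\lambda_+ .$$

We use three standard facts [19, 20].

* **Concentration.** Let $\Phi$ be $L$-Lipschitz on a connected component of $O(N)\times O(M)$ with the Hilbert–Schmidt metric, or on a product of one or two unit spheres of dimension at least $\gamma N/4$. Then $\mathbb P(|\Phi-\mathbb E\Phi|\ge t)\le Ce^{-cNt^2/L^2}$. The same holds with a median in place of the mean.
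* **Nets.** For $0<u\le1$, the unit sphere $S^{k-1}\subset\mathbb R^k$ has a $u$-net with at most $(3/u)^k$ points.
* **Dudley's inequality.** If a continuous process $(T_p)_{p\in S^{k-1}}$ satisfies $\mathbb P(|T_p-T_{p'}|\ge t)\le Ce^{-cNt^2/|p-p'|^2}$, then $\mathbb E\sup_{p,p'}|T_p-T_{p'}|^2\le Ck/N$.

## 3 Condensation in reciprocal space

We normalize the reciprocal variables of [1] as

$$x=\frac{U^tv}{\sqrt N},\qquad y=\frac{V^th}{\sqrt N},$$

so that $|x|\le1$ and $|y|^2\le M/N\le1$. We set $\lambda_j=y_j=0$ for $M<j\le N$. Then

$$v^tWh=NH_\lambda,\qquad H_\lambda=\sum_j\lambda_jx_jy_j .$$

The order parameter of mode $j$ is $n_j=\mathbb E\langle x_jy_j\rangle$.

For $S\subset\{1,\dots,N\}$, let $x_S$ and $y_S$ be the restrictions of $x$ and $y$ to $S$. Define

$$\mathcal N_k=\max_{|S|\le k}\big(|x_S|^2+|y_S|^2\big),\qquad \Pi_k=\max_{|S|\le k}|x_S|\,|y_S| .$$

The maximizing set may depend on the state. We say that a sequence of RBMs *condenses* if

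$$\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\mathbb E\langle\mathcal N_{\epsilon N}\rangle>0 .$$

This covers a condensate in one mode as well as a condensate shared among any $o(N)$ modes. Finally, put

$$I(\varrho)=\int\frac{\lambda_+^2}{(\lambda_+-\lambda)^2}\,\varrho(d\lambda).$$

**Theorem 1.** *Consider a sequence of rotationally symmetric RBMs with profile $\varrho$ and rank density $\alpha>0$.*

**(a)** *Suppose $I(\varrho)=\infty$, and let $\Omega$ and $B$ be arbitrary. For every $m>0$ and $\beta\in(0,\infty)$ there are $\epsilon,\kappa>0$ such that, for large $N$,*

$$\mathbb E\big\langle\mathbf 1\{\mathcal N_{\epsilon N}\ge m\}\big\rangle\le e^{-\kappa N}.$$

*At zero temperature, for every $m>0$ there are $\epsilon,\kappa>0$ such that the following holds for large $N$ with probability at least $1-e^{-\kappa N}$: every state with $E\le\min E+\kappa N$ has $\Pi_{\epsilon N}<m$.*

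**(b)** *Suppose $I(\varrho)<\infty$. Let $\Omega=\{0,1\}^{N+M}$, $B=0$ and $20/\sqrt\gamma\le\beta\lambda_+<\infty$. There is $\alpha_0>0$, depending only on $\gamma$, $\beta\lambda_+$ and $I(\varrho)$, such that the sequence condenses if $\alpha\le\alpha_0$. More precisely, for every $\tau>0$,*

$$\liminf_{N\to\infty}\sum_{j:\ \lambda_j>\lambda_1-\tau}n_j\ \ge\ \frac{\sqrt\gamma}{20}.$$

*If in addition $(\lambda_1-\lambda_2)\sqrt{N/\ln N}\to\infty$ and $\frac1r\sum_{j=2}^r(1-\lambda_j/\lambda_1)^{-2}\to I(\varrho)$, then $\liminf n_1\ge\sqrt\gamma/20$.*

Hence a profile admits condensation, for some rank density and some positive temperature, if and only if $I(\varrho)<\infty$.

For example, take $\lambda_j=1-((j-1)/r)^{2/d}$ for $j\le r$. This profile has density proportional to $(1-\lambda)^{d/2-1}$. Part (a) applies for $d\le4$, including the borderline case. For $d>4$ the spectral hypotheses of part (b) all hold, so the leading mode itself orders at low temperature and small rank density.

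## 4 Free energy in reciprocal space

For a function $G$ on $\Omega$ let

$$f(G)=\frac1{\beta N}\ln\sum_\Omega e^{\beta(NG+B)},$$

and let $f(G)=\max_\Omega(G+B/N)$ when $\beta=\infty$. The functional $f$ is increasing and convex, and $f(G+t)=f(G)+t$ for constants $t$. It also satisfies

$$f\Big(\max_{i\le K}G_i\Big)\le\max_{i\le K}f(G_i)+\frac{\ln K}{\beta N}.\tag{1}$$

For any $\lambda\in\mathbb R^M$, ordered or not, put $F(\lambda)=\mathbb Ef(H_\lambda)$. Then $\partial_jF=n_j$ for finite $\beta$. We write $e_j$ for the coordinate vectors, and $\lambda^S$ for $\lambda$ with the entries in $S$ set to zero.

The rescaling $(W,B,\beta)\mapsto(W/s,B/s,s\beta)$ preserves the Boltzmann distribution. In this section we therefore take $0\le\lambda_j\le2$.

**Lemma 1.** *The function $F$ is convex, and nondecreasing in each $\lambda_j\ge0$. In particular $n_j\ge0$. If $G(x,y)$ is a deterministic $L$-Lipschitz function on the product of the unit balls, then for all $\beta\in(0,\infty]$,*

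$$\mathbb P\big(|f(G)-\mathbb Ef(G)|\ge t\big)\le Ce^{-cNt^2/L^2}.\tag{2}$$

*Proof.* Convexity is inherited from $f$. Changing the sign of $U_j$ shows that $F$ is even in $\lambda_j$, which gives monotonicity.

The map $(U,V)\mapsto f(G)$ is $L$-Lipschitz, so it concentrates on each of the four components of $O(N)\times O(M)$. Changing the sign of the first row of $U$ or $V$ passes from one component to another, and moves $x$ or $y$ by at most $2/\sqrt N$. The four conditional means thus differ by at most $4L/\sqrt N$, and (2) follows. ∎

The next lemma says that a small set of modes is worth little more than a single mode. Put

$$\Delta_k=C(1+\beta^{-1})\sqrt{\frac kN\ln\frac{eN}k},$$

with $C$ sufficiently large.

**Lemma 2.** *Let $\phi$ be $3$-Lipschitz on $[-1,1]^2$. Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,N\}$ of size at most $k\le N$, and put $i(S)=\min S$. For all $\beta\in(0,\infty]$,*

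$$\mathbb Ef\Big(\max_{S\in\mathcal S}\big[H_{\lambda^S}+\phi(|x_S|,|y_S|)\big]\Big)\le\max_{S\in\mathcal S}\mathbb Ef\big(H_{\lambda^S}+\phi(x_{i(S)},y_{i(S)})\big)+\Delta_k .$$

*Proof.* For each $S$, let $p$ range over a $(k/N)$-net of the unit vectors supported on $S$. Let $q$ range over such a net for $S\cap\{1,\dots,M\}$, with $q=0$ if this set is empty. Put

$$G_{S,p,q}=H_{\lambda^S}+\phi(p\cdot x,\,q\cdot y).$$

The function inside $f$ on the left of the claim is at most $\max_{S,p,q}G_{S,p,q}+6k/N$. The number $K$ of triples satisfies $\ln K\le Ck\ln(eN/k)$.

Rotating the columns of $U$ indexed by $S$ preserves both the Haar measure and $H_{\lambda^S}$, and the same is true for $V$. Hence $f(G_{S,p,q})$ has the law of $f(H_{\lambda^S}+\phi(x_{i(S)},y_{i(S)}))$. By (2) and a union bound, the expected maximum of these $K$ variables exceeds their largest mean by at most $C\sqrt{\ln(2K)/N}$. Now apply (1). ∎

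We also need to know that a mode with zero singular value responds only quadratically to a field.

**Lemma 3.** *If $\beta<\infty$ and $\lambda_i=0$, then*

$$\mathbb Ef(H_\lambda+tx_i)\le F(\lambda)+\beta t^2+C/N .$$

*The same holds with $y_i$ in place of $x_i$.*

*Proof.* Let $\xi$ be an independent uniform unit vector in $e_i^\perp\subset\mathbb R^N$. The reflection $\mathcal R=\mathrm{Id}-(e_i-\xi)(e_i-\xi)^t$ exchanges $e_i$ and $\xi$. Replacing $U$ by $U\mathcal R$ gives

$$\mathbb Ef\big(H_\lambda(x,y)+t\,\xi\cdot x\big)=\mathbb Ef\big(H_\lambda(\mathcal Rx,y)+tx_i\big).$$

Since $\Sigma y\perp e_i$, we have $\mathbb E_\xi H_\lambda(\mathcal Rx,y)=(1-\frac1{N-1})H_\lambda(x,y)$. By convexity of $f$, the right side is at least $\mathbb Ef(H_\lambda+tx_i)-C/N$.

On the left side, move $\mathbb E_\xi$ inside the logarithm by Jensen's inequality and use

$$\mathbb E_\xi e^{\beta Nt\,\xi\cdot x}\le\exp\frac{\beta^2N^2t^2|x|^2}{2(N-1)}\le e^{\beta^2t^2N}.$$

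This bounds the left side by $F(\lambda)+\beta t^2$.

For $y_i$ with $i\le M$, argue in $\mathbb R^M$ and use $|y|^2\le M/N$. For $i>M$ we have $y_i=0$. ∎

## 5 Symmetry breaking

In this section $\delta_j=\lambda_1-\lambda_j$ denotes the distance from mode $j$ to the top of the spectrum.

### 5.1 Rotational symmetry and a Ward identity

The first inequality bounds the leading order parameter using only the spectrum. Its constant does not depend on $\beta$, $\Omega$ or $B$.

**Theorem 2.** *Consider a rotationally symmetric RBM with $\beta<\infty$ and $\lambda_1>\lambda_2$. Put*

$$\eta=\frac{\frac1N\sum_{j=2}^N\delta_j^{-1}}{\big(\frac1N\sum_{j=2}^N\delta_j^{-2}\big)^{1/2}}+\frac{\lambda_1}{\delta_2\sqrt N}.$$

*If $\eta<1$, then $n_1\le C/\sqrt{\ln(1/\eta)}$.*

The proof shows that, when $\eta$ is small, a condensate forces each unit to respond almost linearly to its entry of $U_1$. This is impossible for bounded units, because the entries of $\sqrt NU_1$ are nearly Gaussian.

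*Proof.* Rescale so that $\lambda_1=1$.

*Step 1: soft rotations.* For $j\ge2$, let $D_j^U$ be differentiation along the rotation with $D^U_jU_1=U_j$ and $D^U_jU_j=-U_1$, the other columns being fixed. Define $D_j^V$ in the same way for $j\le M$, and as zero for $j>M$. Then

$$D_j^UH_\lambda=x_jy_1-\lambda_jx_1y_j,\qquad D_j^VH_\lambda=x_1y_j-\lambda_jx_jy_1 .$$

The combination $D_j=D_j^U+\lambda_jD_j^V$ therefore satisfies

$$D_jf(H_\lambda)=\omega_j\langle x_jy_1\rangle,\qquad\omega_j=1-\lambda_j^2\in[\delta_j,2\delta_j].\tag{3}$$

Haar invariance gives $\mathbb ED_j\Phi=0$ for every $C^1$ function $\Phi(U,V)$.

*Step 2: the identity.* Let $\psi$ be a $C^1$ function with $|\psi|\le1$ and $|\psi'|\le2$. Put

$$g=\sqrt N\,U_1,\qquad\Psi=N^{-1/2}\big(\psi(g_i)\big)_{i\le N},\qquad A_j=U_j\cdot\Psi .$$

For $j\ge2$,

$$D_jA_j=P_j-A_1,\qquad P_j=\sum_i\psi'(g_i)U_{ij}^2 .$$

Let $\bar f=f(H_\lambda)-F(\lambda)$, and let $b=(b_j)_{j\ge2}$ be deterministic with $\sum_jb_j=0$. Sum the identities $\mathbb ED_j(\bar fA_j)=0$ with weights $b_j$. The terms containing $A_1$ cancel, leaving

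$$\sum_{j\ge2}b_j\omega_j\,\mathbb E\langle A_jx_jy_1\rangle=-\mathbb E\Big[\bar f\sum_{j\ge2}b_jP_j\Big].\tag{4}$$

Given $U_1$, the variables $P_j$ are exchangeable. Each is a $4$-Lipschitz function of the uniform unit vector $U_j\in U_1^\perp$. Using $\sum_j b_j=0$ again,

$$\mathbb E\Big(\sum_jb_jP_j\Big)^2=\frac{|b|^2}2\,\mathbb E(P_2-P_3)^2\le\frac{C|b|^2}N .$$

By (2), $\mathbb E\bar f^2\le C/N$. The right side of (4) is thus at most $C|b|/N$ in absolute value.

*Step 3: the weights.* In $\mathbb R^{N-1}$, let $w$ be the orthogonal projection of the all-ones vector onto the line spanned by $(1/\omega_j)_{j\ge2}$. Choose $b_j=(1-w_j)/\omega_j$. Orthogonality gives $\sum_jb_j=0$, and

$$|b|\le\frac{\sqrt N}{\delta_2}\le N\eta,\qquad|w|=\frac{\sum_j\omega_j^{-1}}{(\sum_j\omega_j^{-2})^{1/2}}\le2\sqrt N\,\eta .$$

Since $|\Psi|\le1$ and $\Psi$ depends only on $U_1$, we have $\mathbb EA_j^2\le1/(N-1)$ for $j\ge2$. By Cauchy–Schwarz,

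$$\Big|\sum_{j\ge2}w_j\,\mathbb E\langle A_jx_jy_1\rangle\Big|\le\Big(\sum_{j\ge2}w_j^2\,\mathbb EA_j^2\Big)^{1/2}\le C\eta .$$

Adding this to (4), where $b_j\omega_j=1-w_j$, yields

$$\Big|\mathbb E\Big\langle y_1\sum_{j\ge2}A_jx_j\Big\rangle\Big|\le C\eta .\tag{5}$$

*Step 4: boundedness.* Because $U$ is orthogonal, $\sum_{j\ge1}A_jx_j=\frac1N\sum_i\psi(g_i)v_i$. As $|v_i|\le1$ and $|y_1|\le1$, inequality (5) implies

$$\mathbb E\big[A_1\langle x_1y_1\rangle\big]\le\mathbb E|\psi(g_1)|+C\eta .$$

The variable $A_1=\frac1N\sum_ig_i\psi(g_i)$ is a $3$-Lipschitz function of $U_1$, so $\mathbb E|A_1-\mathbb EA_1|\le C/\sqrt N\le C\eta$. Hence

$$n_1\,\mathbb E[g_1\psi(g_1)]\le\mathbb E|\psi(g_1)|+C\eta .\tag{6}$$

Take $\psi$ odd and nondecreasing, equal to $0$ on $[0,L]$ and to $1$ on $[L+1,\infty)$. Then $|\psi(s)|\le s\psi(s)/L$ for all $s$.

The density of $g_1$ is a multiple of $(1-s^2/N)^{(N-3)/2}$, with a prefactor bounded away from zero. For $1\le L\le\sqrt N/8$, integrating over $[L+1,L+2]$ gives $\mathbb E[g_1\psi(g_1)]\ge e^{-C_1L^2}$, with an absolute constant $C_1\ge16$. So (6) becomes

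$$n_1\le\frac1L+C\eta\,e^{C_1L^2}.$$

Choose $L^2=\ln(1/\eta)/(2C_1)$. Since $\eta\ge N^{-1/2}$, we have $L\le\sqrt N/8$. If $L\ge1$ we obtain $n_1\le1/L+C\sqrt\eta$, which proves the claim. If $L<1$, the claim follows from $n_1\le1$. ∎

### 5.2 Absence of condensation

*Proof of Theorem 1(a).* Rescale so that $\lambda_+=1$, and write $H=H_\lambda$.

*Step 1: lifting the top mode.* Fix $\theta\in(0,1/2)$ and consider the spectrum $\lambda+\theta e_1$. As $N\to\infty$, its parameter $\eta$ in Theorem 2 converges to

$$\eta(\theta)=\frac{\|R_\theta\|_{L^1(\bar\varrho)}}{\|R_\theta\|_{L^2(\bar\varrho)}},\qquad R_\theta(s)=\frac1{1+\theta-s},$$

where $\bar\varrho$ is $\alpha\varrho$ plus an atom of mass $1-\alpha$ at zero. Split the numerator at $1-\tau$ and apply Cauchy–Schwarz to the upper part. This gives

$$\eta(\theta)\le\bar\varrho\big((1-\tau,1]\big)^{1/2}+\frac1{\tau\,\|R_\theta\|_{L^2(\bar\varrho)}} .$$

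The second term vanishes as $\theta\downarrow0$, because $I(\varrho)=\infty$. The first vanishes as $\tau\downarrow0$, because there is no atom at the edge. Thus $\eta(\theta)\to0$.

Given $m>0$, Theorem 2 now lets us fix $\theta$ so that $\partial_1F(\lambda+\theta e_1)\le m/4$ for large $N$, uniformly in finite $\beta$. By convexity,

$$F(\lambda+\theta e_1)\le F(\lambda)+\theta m/4 .\tag{7}$$

Letting $\beta\to\infty$ at fixed $N$ shows that (7) also holds at zero temperature.

*Step 2: excluding a condensate in both layers.* Let $k=\lfloor\epsilon N\rfloor$, and let $\mathcal S$ consist of the sets of size at most $k+1$ that contain the index $1$. Pointwise on $\Omega$,

$$H+\theta\,\Pi_k\le\max_{S\in\mathcal S}\big[H_{\lambda^S}+(\lambda_1+\theta)|x_S||y_S|\big].$$

Lemma 2, the monotonicity of $F$ and (7) give, for small enough $\epsilon$,

$$\mathbb Ef(H+\theta\,\Pi_k)\le F(\lambda+\theta e_1)+\Delta_{k+1}\le F(\lambda)+\theta m/2 .$$

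The function $\Pi_k$ is $\sqrt2$-Lipschitz. By (2), outside an event of exponentially small probability,

$$f(H+\theta\,\Pi_k)\le f(H)+3\theta m/4 .$$

For $\beta=\infty$, this says that every state with $\Pi_k\ge m$ has $E\ge\min E+N\theta m/4$, which proves the zero-temperature assertion. For finite $\beta$, Markov's inequality gives

$$\langle\mathbf 1\{\Pi_k\ge m\}\rangle\le e^{-\beta N\theta m/4}.\tag{8}$$

*Step 3: excluding a condensate in one layer.* Let $\beta<\infty$, and put

$$s=\sqrt{m/2},\qquad t=\min\{1,s/(2\beta)\},\qquad m'=ts/16 .$$

Choose $\epsilon$ so small that Step 2 applies with $m'$ in place of $m$, and that $\Delta_k\le ts/8$. Define

$$G=\max_{1\le|S|\le k}\big[H_{\lambda^S}+t|x_S|\big].$$

Lemmas 1, 2 and 3 give

$$\mathbb Ef(G)\le F(\lambda)+\beta t^2+\Delta_k+C/N\le F(\lambda)+5ts/8+C/N .$$

By (2), $f(G)\le f(H)+3ts/4$ outside an event of exponentially small probability.

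Let $\mathcal A$ be the set of states with $\Pi_k<m'$ and $|x_S|\ge s$ for some $|S|\le k$. On $\mathcal A$ we have $H\le H_{\lambda^S}+2m'\le G-7ts/8$. Therefore

$$\langle\mathbf 1_{\mathcal A}\rangle\le e^{\beta N(f(G)-f(H)-7ts/8)}\le e^{-\beta Nts/8}.$$

The same argument applies to $y$. A state with $\mathcal N_k\ge m$ has $|x_S|\ge s$ or $|y_S|\ge s$ for some $|S|\le k$. Combining the two bounds with (8) for $m'$ finishes the proof. ∎

### 5.3 Occupation of the modes below the edge

For the converse we show that a mode at distance $\delta$ from the edge holds, on average, at most a constant times $1/(N\delta^2)$. Lemma 2 loses a square root and a logarithm, which is too much to reach the exact criterion. The next lemma removes both losses when $W$ has a large kernel. We write $C_\beta$ for a constant of the form $C(\beta+\beta^{-1})$.

**Lemma 4.** *Let $\beta<\infty$ and $\lambda\in[0,1]^M$ with $\lambda_1=1$. Suppose that $\mathcal K=\{j\le M:\lambda_j=0\}$ has at least $M/2$ elements. For $S\subset\mathcal K$ of size $k\ge1$ and $0<\delta\le1$,*

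$$F\big(\lambda+(1-\delta)\mathbf 1_S\big)\le F(\lambda)+C_\beta\Big(\frac k{N\delta}+\sqrt{\frac{\ln N}N}\Big).$$

*Proof.* Write $H=H_\lambda$. Let $O,O':\mathbb R^k\to\mathbb R^{\mathcal K}$ be independent uniformly random isometries, independent of $U$ and $V$. Put

$$X=O^tx_{\mathcal K},\qquad Y=O'^{\,t}y_{\mathcal K},\qquad R^2=|X|^2+|Y|^2 .$$

Rotating the columns indexed by $\mathcal K$ leaves $H$ unchanged, so

$$F\big(\lambda+(1-\delta)\mathbf 1_S\big)=\mathbb Ef\big(H+(1-\delta)X\cdot Y\big).\tag{9}$$

*Step 1: one extra mode.* Let $\xi,\zeta$ be independent uniform unit vectors in $\mathbb R^{\mathcal K}$. Given $(U,V)$, let $\ell$ be the smallest median of $f(H+(\xi\cdot x)(\zeta\cdot y))$. This function of $(\xi,\zeta)$ is $\sqrt2$-Lipschitz, so $\ell$ is within $C/\sqrt N$ of its conditional mean.

Its full expectation is $F(\lambda+e_j)$ for any $j\in\mathcal K$. Lemma 2, with the single set $\{1,j\}$ and $\phi(s,s')=ss'$, gives $F(\lambda+e_j)\le F(\lambda)+\Delta_2$. Hence

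$$\mathbb E\ell\le F(\lambda)+C_\beta\sqrt{\ln N/N}.\tag{10}$$

*Step 2: a Lipschitz measure of the gain.* For $t\ge0$ define

$$Q_t(s,s')=ss'-t\sqrt{s^2+s'^2}-t^2,$$

which decreases in $t$. For fixed $(U,V)$ put

$$T(\xi,\zeta)=\min\big\{t\ge0:\ f\big(H+Q_t(\xi\cdot x,\zeta\cdot y)\big)\le\ell\big\}.$$

Let $z=(s,s')$ and $\tilde z=(\tilde s,\tilde s')$ satisfy $|z-\tilde z|\le u$. Then $\tilde s\tilde s'\le ss'+u|\tilde z|+u^2/2$ and $|\tilde z|\ge|z|-u$. Substituting these bounds gives

$$Q_{t+u}(\tilde z)\le Q_t(z).$$

Since $|x|,|y|\le1$, it follows that $T$ is $1$-Lipschitz in $(\xi,\zeta)$. By the choice of $\ell$, it vanishes with probability at least $1/2$. Concentration then gives $\mathbb ET^2\le C/N$.

*Step 3: all directions at once.* For $p\in S^{k-1}$ put $T_p=T(Op,O'p)$, and let $T_*=\sup_pT_p$. We bound the increments by the argument of [17].

For unit vectors $p\ne p'$, the vectors $p+p'$ and $p-p'$ are orthogonal. Condition on $U$, $V$, $O(p+p')$ and $O'(p+p')$. The pair $\big(O(p-p'),O'(p-p')\big)$ is then uniform on a product of two spheres of radius $|p-p'|$ and dimension at least $|\mathcal K|-2$. The difference $T_p-T_{p'}$ is an odd, $1$-Lipschitz function of this pair. It therefore has conditional mean zero, and

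$$\mathbb P(|T_p-T_{p'}|\ge t)\le Ce^{-cNt^2/|p-p'|^2}.$$

Dudley's inequality and Step 2 yield

$$\mathbb ET_*^2\le Ck/N .\tag{11}$$

*Step 4: the $k$ extra modes.* Let $\sigma=\min\{1,\gamma/(8\beta)\}$ and $\nu=\sigma\delta$. Take a $(\nu/2)$-net of $S^{k-1}$ with at most $(6/\nu)^k$ points. For each state, choose a net point $p$ closest to $X/|X|$, or any net point if $X=0$. Then

$$X\cdot Y\le(p\cdot X)(p\cdot Y)+\frac\nu2R^2 .$$

Also,

$$T_*\sqrt{(p\cdot X)^2+(p\cdot Y)^2}\le T_*R\le\frac\nu2R^2+\frac{T_*^2}{2\nu}.$$

Together these give

$$X\cdot Y-\nu R^2\le\max_pQ_{T_*}(p\cdot X,p\cdot Y)+\frac{2T_*^2}\nu,$$

with the maximum taken over the net. By the definition of $T_*$, we have $f(H+Q_{T_*}(p\cdot X,p\cdot Y))\le\ell$ for every $p$. So (1) and (11) imply

$$\mathbb Ef(H+X\cdot Y-\nu R^2)\le\mathbb E\ell+\frac{Ck}{N\nu}+\frac{k\ln(6/\nu)}{\beta N}\le\mathbb E\ell+\frac{C_\beta k}{N\delta}.\tag{12}$$

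It remains to remove the penalty $\nu R^2$. Fix $U$, $V$ and a state. Then $|X|^2$ is stochastically at most the squared norm $\Xi$ of $k$ coordinates of a uniform unit vector in $\mathbb R^{\mathcal K}$. Multiplying $\Xi$ by an independent $\chi^2_{|\mathcal K|}$ variable gives a $\chi_k^2$ variable. By Jensen's inequality,

$$\mathbb Ee^{|\mathcal K|\Xi/4}\le\mathbb Ee^{\chi_k^2/4}=2^{k/2}.$$

The same holds independently for $Y$. Since $\beta N\sigma\le|\mathcal K|/4$, we get $\mathbb E_{O,O'}e^{\beta N\sigma R^2}\le2^k$. Moving this expectation inside the logarithm gives

$$\mathbb Ef(H+\sigma R^2)\le F(\lambda)+\frac k{\beta N}.\tag{13}$$

Finally,

$$H+(1-\delta)X\cdot Y\le(1-\delta)\big(H+X\cdot Y-\nu R^2\big)+\delta\big(H+\sigma R^2\big).$$

The lemma follows from the convexity of $f$ together with (9), (10), (12) and (13). ∎

**Theorem 3.** *Consider a rotationally symmetric RBM with $\beta<\infty$, $\lambda_1=1$, and $\lambda_j=0$ for $j>r$, where $r\le M/2$. For $0<\tau\le1$ put $J_\tau=\{j\le r:\delta_j\ge\tau\}$. Then, for all $\Omega$ and $B$,*

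$$\sum_{j\in J_\tau}n_j\le C_\beta\Big(\frac1N\sum_{j\in J_\tau}\frac1{\delta_j^2}+\frac1\tau\sqrt{\frac{\ln N}N}\Big).$$

*Proof.* Partition $J_\tau$ into the blocks $S=\{j\in J_\tau:2\delta\le\delta_j<4\delta\}$, with $\delta=\tau/2,\tau,2\tau,\dots$. Fix a nonempty block and put $\lambda'=\lambda^S+(1-\delta)\mathbf 1_S$. Then $\lambda_j'-\lambda_j\ge\delta$ on $S$.

Nonnegativity of the $n_j$, convexity and monotonicity give

$$\delta\sum_{j\in S}n_j\le F(\lambda')-F(\lambda)\le F(\lambda')-F(\lambda^S).$$

Since $1\notin S$, Lemma 4 applies to $\lambda^S$. It yields

$$\sum_{j\in S}n_j\le C_\beta\Big(\frac{|S|}{N\delta^2}+\frac1\delta\sqrt{\frac{\ln N}N}\Big).$$

Now use $|S|/\delta^2\le16\sum_{j\in S}\delta_j^{-2}$ and sum over the blocks. ∎

### 5.4 Condensation at the edge

*Proof of Theorem 1(b).* Rescale so that $\lambda_1=1$. The inverse temperature becomes $\beta_N=\beta\lambda_1$, which converges to $\bar\beta=\beta\lambda_+\ge20/\sqrt\gamma$.

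We first bound the total occupation from below. By Lemma 1,

$$\sum_{j\le r}n_j\ge\sum_j\lambda_jn_j\ge F(\lambda)-F(0)\ge F(e_1)-F(0).$$

Here $F(0)\le2\ln2/\beta_N$. To bound $F(e_1)$, keep only the state with $v_i=\mathbf 1\{U_{i1}>0\}$ and $h_i=\mathbf 1\{V_{i1}>0\}$. By independence of $U$ and $V$,

$$F(e_1)\ge\frac1N\,\mathbb E\sum_i(U_{i1})_+\;\mathbb E\sum_i(V_{i1})_+=\frac{\sqrt{M/N}}{2\pi}+o(1).$$

Consequently,

$$\liminf_{N\to\infty}\sum_{j\le r}n_j\ge\sqrt\gamma\Big(\frac1{2\pi}-\frac{\ln2}{10}\Big)>0.08\sqrt\gamma .\tag{14}$$

If $\alpha<\gamma/2$, Theorem 3 applies for large $N$. The function $s^{-2}\mathbf 1\{s\ge\tau\}$ is bounded and upper semicontinuous, so weak convergence gives

$$\limsup_{N\to\infty}\sum_{j\in J_\tau}n_j\le C_{\bar\beta}\,\alpha\,I(\varrho)\tag{15}$$

for each fixed $\tau\in(0,1]$. The right side does not depend on $\tau$. Choose $\alpha_0<\gamma/2$ so that it is at most $0.03\sqrt\gamma$ for $\alpha\le\alpha_0$. Subtracting (15) from (14) proves the stated lower bound.

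Since $\varrho$ has no atom at its edge, for each $\epsilon>0$ there is $\tau>0$ such that, for large $N$, at most $\epsilon N$ modes have $\delta_j<\tau$. As $x_j^2+y_j^2\ge2x_jy_j$, we obtain $\liminf\mathbb E\langle\mathcal N_{\epsilon N}\rangle\ge\sqrt\gamma/10$. So the sequence condenses.

Under the two additional hypotheses, apply Theorem 3 with $\tau=\delta_2$. Then (15) holds with $J_\tau=\{2,\dots,r\}$, and only $n_1$ remains after the subtraction. ∎

### 5.5 Gaussian weights and fully connected models

**Corollary 1.** *Let $W$ have independent centered Gaussian entries of variance $s^2/N$, with $s>0$ fixed and $M/N$ tending to a limit in $(0,1]$. For every $\beta\in(0,\infty)$, all deterministic $\Omega$ and $B$, and every $k=o(N)$, we have $\mathbb E\langle\mathcal N_k\rangle\to0$.*

*Proof.* The matrices $U$ and $V$ can be taken Haar distributed, independent of each other and of the singular values. Almost surely the singular values have the Marčenko–Pastur profile, and $\lambda_1$ converges to its edge [21]. The density vanishes there like a square root, so $I(\varrho)=\infty$. Apply Theorem 1(a) conditionally on the singular values, and use dominated convergence. ∎

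The negative half of the criterion also holds for models with a single layer.

**Corollary 2.** *Let $v$ range over a finite subset of $[-1,1]^N$, with energy $-v^tJv-B(v)$, where $J=U\operatorname{diag}(\lambda)U^t$ and $U$ is Haar distributed. Suppose the eigenvalues are uniformly bounded, their empirical law converges to $\varrho$, and the largest converges to the upper edge $\lambda_+$ of $\varrho$. Suppose also that $\varrho(\{\lambda_+\})=0$ and $\int(\lambda_+-\lambda)^{-2}\varrho(d\lambda)=\infty$. Then both conclusions of Theorem 1(a) hold with $\mathcal N_k$ and $\Pi_k$ replaced by $\max_{|S|\le k}|x_S|^2$.*

*Proof.* Add a multiple of the identity to $J$ and compensate in $B$, so that all eigenvalues are positive. Set $y=x$.

In Lemma 1, monotonicity now follows from $x_j^2\ge0$. In Lemma 2, take $q=p$. In Theorem 2, take $D_j=D_j^U$. Then (3) holds with $\omega_j=2\delta_j$, and the rest of that proof is unchanged. Steps 1 and 2 of Section 5.2 give both conclusions, since now $\Pi_k=\max_{|S|\le k}|x_S|^2$. ∎

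Condition on the spectrum of a matrix from the Gaussian orthogonal ensemble, whose semicircle law has a square-root edge [21]. Corollary 2 then covers the SK model in any deterministic external field. In particular,

$$\frac1N\max_j\,(U_j\cdot v)^2\to0\quad\text{in probability},$$

both for a Gibbs sample at any fixed temperature and uniformly over all ground states. This is the absence of condensation predicted in [7].

## 6 Discussion

The criterion has several consequences for the reciprocal space picture.

* **The critical singular value.** For Gaussian weights of large enough variance, a positive fraction of the modes lies above the value $4/\beta$ found in [1]. By Corollary 1, none of them is macroscopically occupied at equilibrium. The instability of the Gaussian approximation therefore does not signal Landau order in such a model. Our results do not address the time needed to reach equilibrium.

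* **The role of a spectral gap.** Suppose $I(\varrho)=\infty$ and one singular value is moved a distance $\theta$ above the edge, with the singular vectors still Haar distributed. Step 1 of Section 5.2 shows that its limiting order parameter tends to zero as $\theta\downarrow0$, uniformly in the temperature and the biases. An order parameter of a given size thus requires a definite gap, and cooling cannot replace that gap.

* **The role of rotational symmetry.** Keep any spectrum, but let the leading singular vectors be constant. The all-ones state is then the unique ground state of the unbiased binary RBM, and it has $x_1y_1=\sqrt{M/N}$. So the Haar hypothesis cannot be dropped. To order a mode from a Gaussian initialization with fixed biases, training must change the top of the spectrum or break the rotational symmetry.

* **Spherical approximations.** For $2<d\le4$, spherical models condense at low temperature and models with bounded units do not. This range contains the standard Gaussian initialization. Condensation along a random edge eigenvector, as in one of the phases of [6], therefore has no counterpart in binary models with Gaussian weights.

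## 7 Conclusions

For rotationally symmetric RBMs with bounded units, proportional layers and extensive rank, and with no outliers or edge atom, we have identified the spectral profiles that admit condensation. They are exactly those with $I(\varrho)<\infty$. The proof rests on two finite-size inequalities and makes no assumption about replica symmetry.

Two quantitative questions remain. When $I(\varrho)<\infty$, we prove condensation only at small rank density, and we do not locate the boundary of the condensed phase. When $I(\varrho)=\infty$, the bound of Theorem 2 is only logarithmic in $\eta$, far from the power $N^{5/6}$ predicted for the SK model [8]. Our argument uses nothing about the units beyond their boundedness, and we expect that a power law will require their binary structure.
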